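# One-shot Privacy Estimation over Many Rounds: Sharp Conditions and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot privacy estimation inserts $k$ random canary clients into a single training run and infers the privacy parameter $\varepsilon$ from their effect on the output. Andrew et al. (2024) proved the method consistent for one application of the Gaussian mechanism in dimension $d$, provided $k\to\infty$, $k=o(d)$, and the real data sum has norm $o(\sqrt d)$. We extend this theorem to $T$ adaptive rounds with an unknown distribution of client participation and unknown noise correlation across rounds. Under a moment condition on participation, we estimate the exact $\varepsilon$ with error $O(\sqrt{T/k}+R^2/d+(k/d)^r)$, where $R$ measures the real clients' updates and $r$ is any fixed positive integer. For $k=o(d)$, uniformly consistent estimation is possible if and only if $T=o(k)$ and $R=o(\sqrt d)$. For $k\le d^{1-\Omega(1)}$, the rate is minimax optimal whenever $T$ is bounded or $k$ is at most polynomial in $T$.

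## 1 Introduction

In federated learning (FL), a server trains a model by repeatedly aggregating updates from clients. Clipping the updates and adding Gaussian noise to each aggregate gives user-level differential privacy (DP). The strength of this protection depends on the whole protocol: how often a client is selected, how unpredictable the selection is, and how the noise in one round relates to the noise in another. In a deployed system, these details may be unknown to the person who needs the value of $\varepsilon$.

Andrew et al. (2024) proposed measuring $\varepsilon$ during training, using canary clients whose updates are random unit vectors. Their main theorem (Theorem 3.3 there) concerns a single release $X+\sum_{i\le k}c_i+\sigma Z$ in $\mathbb R^d$. It states that a Gaussian fit to the canary cosines recovers $\varepsilon$ in probability if $\|X\|=o(\sqrt d)$, $k\to\infty$ and $k=o(d)$. Their multi-round procedures are supported by experiments. A theorem for many rounds faces three difficulties.

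- **Adaptive updates.** Real clients respond to earlier models, so their updates depend on the canaries and on the noise.
- **Unknown participation and noise.** Privacy is determined by a Gaussian mixture in $T$ dimensions, with unknown covariance and possibly $2^T$ components.
- **Interference.** Each canary is noise for the others, which makes the canary scores both dependent and biased.

In this paper we give an estimator that overcomes all three, using the same canaries and one run. It is given neither the participation distribution nor the noise covariance. Its error is
$$O\Big(\sqrt{T/k}+R^2/d+(k/d)^r\Big),$$
where $R$ bounds the operator norm of the real clients' updates in units of the noise (Theorem 3.3). The number of canaries therefore needs to grow only linearly with the number of rounds. For $T=1$ we recover consistency under the hypotheses of Andrew et al., now with a rate, and we also obtain a rate for their own estimator (Corollary 3.4).

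We complement the upper bound with lower bounds for all estimators that use these canaries (Section 4). They show that the conditions $T=o(k)$ and $R=o(\sqrt d)$ are necessary, and they match our rate in the regimes stated in the abstract.

Our results concern statistical accuracy. We do not claim that the estimator is computationally efficient, and we report no experiments.

## 2 Background and related work

**Differential privacy.** For distributions $P,Q$ and $t\ge1$, the two-sided *privacy profile* and the privacy parameter at $\delta\in(0,1)$ are
$$\Delta(t)=\sup_E\max\{P(E)-tQ(E),\,Q(E)-tP(E)\},\qquad \varepsilon(P\|Q;\delta)=\log\inf\{t\ge1:\Delta(t)\le\delta\}.$$
A mechanism is $(\varepsilon,\delta)$-DP if this parameter is at most $\varepsilon$ for its output distributions on any two datasets differing in the presence of one user.

**Private federated learning.** Training with Gaussian noise and random participation is analyzed by comparing a Gaussian mixture with a Gaussian. Choquette-Choo et al. (2025) use this comparison to compute $\varepsilon$ for correlated noise when the mechanism is known. We estimate the same quantity when the mechanism is unknown.

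**Privacy auditing.** Steinke et al. (2023), Mahloujifar et al. (2024) and Xiang et al. (2025) derive one-run lower bounds on $\varepsilon$ from membership guesses. Keinan et al. (2025) study the limits of that approach. These audits address general mechanisms, whereas we assume Gaussian noise and control the error in both directions.

Two works are closer to ours. Koskela and Mohammadi (2024) replace the Gaussian fit of Andrew et al. by a histogram and prove an analogous consistency result. Their scores are scalar, and their extension to compositions is heuristic. Agrawal et al. (2026) sum each canary's observations over rounds and justify a Gaussian approximation to the sum. Their confidence guarantee holds under the resulting Gaussian score model.

| | Statistic per canary | Guarantee |
|---|---|---|
| Guessing-based audits | membership guess | lower confidence bound |
| Andrew et al. | cosine | consistency for one Gaussian release |
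| Koskela and Mohammadi | scalar score | consistency without a parametric fit |
| Agrawal et al. | sum over rounds | lower confidence bound in a Gaussian score model |
| This paper | vector in $\mathbb R^T$ | two-sided rate for $T$ adaptive rounds, with minimax lower bounds |

**Statistical methods.** We fit a mixing distribution to estimated Hermite moments, following Wu and Yang (2020) and, for moment tensors, Doss et al. (2023). That a plug-in test can be more accurate than the function estimate behind it is familiar from classification (Audibert and Tsybakov, 2007). Our bias correction adapts simulation-extrapolation (Cook and Stefanski, 1994) and bootstrap chains (Koltchinskii and Zhilova, 2021). The lower bound uses moment-matching priors, as in Lepski et al. (1999).

## 3 One-shot privacy estimation for multi-round Gaussian mechanisms

Let $T\le d$. The auditor draws independent $\gamma_1,\dots,\gamma_k\sim\mathcal N(0,I_d)$ and inserts the canaries $c_i=\gamma_i/\|\gamma_i\|$, which are uniform on the sphere. The mechanism releases the $T$ noisy aggregates as the columns of
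$$Y=X+\sum_{i=1}^k c_iw_i^\top+Z\Sigma^{1/2}\in\mathbb R^{d\times T}.\tag{1}$$
Here $Z$ has independent standard normal entries, and $\Sigma\succ0$ is the noise covariance across rounds. The vector $w_i\in\mathbb R^T$ lists the weights that canary $i$ receives in the rounds, for example its participation indicators. The $w_i$ are i.i.d. Each column of the real clients' contribution $X$ is a measurable function of the earlier columns of $Y$ and a random seed $\omega$. The objects $(\gamma_i)$, $(w_i)$, $Z$ and $\omega$ are independent. The auditor sees only $Y$ and the $\gamma_i$.

Write $b_i=\Sigma^{-1/2}w_i$ and let $\pi$ be its law. For matrices, $\|\cdot\|$ is the operator norm. We define $\mathcal G(K,R)$ as the class of mechanisms (1) with
$$\mathbb E_\pi e^{100\|b\|^2}\le K\qquad\text{and}\qquad\|X\Sigma^{-1/2}\|\le R\ \text{ always}.$$
The setting of Andrew et al. is $T=1$, $w_i=1$, $\Sigma=\sigma^2$ and $R=\|X\|/\sigma$.

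Let $Q=\mathcal N(0,I_T)$ and $e_a(x)=\exp(\langle a,x\rangle-\|a\|^2/2)$. For a measure $\nu$ on $\mathbb R^T$, put
$$P_\nu=\nu*Q,\qquad L_\nu=\frac{dP_\nu}{dQ}=\int e_a\,d\nu(a),\qquad M_j(\nu)=\int a^{\otimes j}\,d\nu(a).$$
We write $A\nu$ for the image of $\nu$ under a matrix $A$, and $\Delta_\nu$ for the profile of $(P_\nu,Q)$. Our target is
$$\varepsilon^*=\varepsilon(P_\pi\|Q;\delta).$$

This is the exact privacy parameter of a client who sends a fixed unit update $c$, against an adversary who knows the other clients' contributions. After subtracting them, the adversary holds either $cw^\top+Z\Sigma^{1/2}$ or $Z\Sigma^{1/2}$. The whitened projection on $c$ is sufficient, and its law is $P_\pi$ or $Q$.

In standard cases $\varepsilon^*$ is also the worst case over clients. Suppose that $w$ is nonnegative with finitely many values, and that $\Sigma^{-1}=F^\top F$ for a nonnegative lower-triangular $F$. Then no adaptively chosen updates of norm at most one have a larger profile than a repeated unit update (Choquette-Choo et al., 2025, Lemma 3.3). This covers independent noise with Poisson or balls-in-bins sampling. Our proofs do not use this fact.

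To generalize the cosine, we orthonormalize the columns of $Y$ by Gram–Schmidt to get $V\in\mathbb R^{d\times T}$, and score canary $i$ by $g_i=V^\top\gamma_i$. This is defined almost surely, since each column of $Y$ has a density given the earlier ones. Half of the scores are used to learn a membership test, and the other half to measure its power.

In Algorithm 1, $\mathrm{He}_j$ is the monic Hermite polynomial for $\mathcal N(0,1)$. The set $\Theta_j$ is a $1/(2j)$-net of the unit sphere of $\mathbb R^T$, of size at most $(1+4j)^T\le e^{2jT}$.

> **Algorithm 1.** One-shot privacy estimation over $T$ rounds.
>
> **Input:** scores $g_1,\dots,g_k$, dimension $d$, target $\delta$, integer $r\ge1$. Set $n=\lfloor k/2\rfloor$ and $\eta_0=\sqrt{T/n}$.
>
> 1. For $j\ge1$ and $\theta\in\Theta_j$, clip each value $\mathrm{He}_j(\langle\theta,g_i\rangle)/\sqrt{2^jj!}$, $i\le n$, to $[-1/\eta_0,1/\eta_0]$. Let $\hat m_j(\theta)$ be the average of the clipped values.
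> 2. Among finitely supported probability measures, choose $\hat\nu$ within $1$ of the infimum of
> $$\mathrm{Fit}(\nu)=\sup_{j\ge1,\ \theta\in\Theta_j}\frac1{j\eta_0}\left|\hat m_j(\theta)-\frac{\langle M_j(\nu),\theta^{\otimes j}\rangle}{\sqrt{2^jj!}}\right|+\int e^{90\|a\|^2}d\nu(a).$$
> 3. Set $J=(I-\frac kdM_2(\hat\nu))^{1/2}$ if $\frac kd\|M_2(\hat\nu)\|\le\frac1{10}$, and $J=I$ otherwise. Set $\hat L=L_{J^{-1}\hat\nu}$.
> 4. For $i>n$, set $g_i^1=g_i$ and $g_i^{l+1}=Jg_i^l+(I-J^2)^{1/2}\xi_i^l$, with fresh $\xi_i^l\sim Q$. Define a signed measure of total mass one by
> $$\hat P(E)=\frac1{k-n}\sum_{i>n}\sum_{l=1}^r(-1)^{l-1}\binom rl\mathbf 1\{g_i^l\in E\}.$$
> 5. Return $\hat\varepsilon=\log\inf\{t\ge1:\hat\Delta(t)\le\delta\}$, where
> $$\hat\Delta(t)=\max\{\hat P(\hat L>t)-tQ(\hat L>t),\ Q(\hat L\le1/t)-t\hat P(\hat L\le1/t)\}.$$

The objective in Step 2 is continuous in the atoms and weights, so $\hat\nu$ can be chosen measurably among measures with rational atoms and weights.

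The analysis rests on two propositions, proved with the other results in Appendix B. The first describes the joint law of the scores. We use the term *linearized experiment* for (1) with $c_i$ replaced by $\gamma_i/\sqrt d$.

**Proposition 3.1.** *Consider a mechanism in $\mathcal G(K,R)$, and let $S=\frac1d\sum_ib_ib_i^\top$.*

*(a) The joint laws of $((\gamma_i),(b_i),\omega,Y)$ in the true and linearized experiments are within total variation distance $\sqrt{k\,\mathbb E\|b\|^2/(2d)}$.*

*(b) In the linearized experiment there is a $\sigma$-field $\mathcal F$, which determines the $b_i$ and a $T\times T$ matrix $A$, with the following property. Given $\mathcal F$, the joint density of the scores is at most $e^{T\operatorname{tr}S/2}$ times that of independent $\mathcal N(Ab_i,I_T)$ vectors. Moreover, for an absolute constant $C$,*
$$\mathbb E\|A(I+S)A^\top-I\|\le C\sqrt{T/d}+R^2/d.$$

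Thus interference shrinks the signals by about $(I+S)^{-1/2}$, up to a rotation. Steps 3 and 4 undo this shrinkage.

Our bound on the error of the fitted likelihood ratio is only of order $(T/k)^{1/4}$. The second proposition shows that the resulting test loses only the square of that error, with no dependence on $T$.

**Proposition 3.2.** *Let $\nu,\nu'$ be finitely supported probability measures on $\mathbb R^T$, and set*
$$\zeta^2=\sum_{j\ge1}\frac{6^j}{j!}\|M_j(\nu-\nu')\|_F^2.$$
*If $s,\beta>0$, $\mathbb E_Q(s-L_\nu)_+\ge\beta$ and $\zeta\le\beta/4$, then*
$$\mathbb E_Q\Big[|L_\nu-s|\cdot\big|\mathbf 1\{L_\nu>s\}-\mathbf 1\{L_{\nu'}>s\}\big|\Big]\le96\sqrt s\,\beta^{-3/2}\zeta^2.$$

We can now state the main result.

**Theorem 3.3.** *Fix an integer $r\ge1$, numbers $\alpha,\delta\in(0,1)$, and $K\ge1$. There is a constant $C$, depending only on these, such that whenever*
$$\eta:=\sqrt{\frac Tk}+\frac{R^2}d+\Big(\frac kd\Big)^r\le\frac1C,$$
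*Algorithm 1 satisfies*
$$\Pr\big(|\hat\varepsilon-\varepsilon^*|\le C\eta\big)\ge1-\alpha$$
*for every mechanism in $\mathcal G(K,R)$. For fixed $r$, the constant $C$ is at most polynomial in $K/(\alpha\delta)$.*

The algorithm uses neither $K$ nor $R$. Proposition 3.1 also makes the original theorem quantitative.

**Corollary 3.4.** *Let $T=1$, $w_i=1$ and $\Sigma=\sigma^2$, with $\sigma$ and $\delta$ fixed. If $k\to\infty$, $k=o(d)$ and the fixed vector $X$ has norm $o(\sqrt d)$, then the cosine estimator of Andrew et al. has error $O_P(k^{-1/2}+(k+\|X\|^2)/d)$.*

## 4 Limits of one-shot privacy estimation with random canaries

In this section an *estimator* is any randomized function of $Y$ and $\gamma_1,\dots,\gamma_k$.

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and $p\ge1$. There are $K_0=K_0(\delta)$ and $c=c(\delta,p)>0$ such that the following holds for all $k,T\le d$, $R\ge0$ and $K\ge K_0$. Let $T_p=T$ if $k\le T^p$, and $T_p=1$ otherwise. For every estimator, some mechanism in $\mathcal G(K,R)$ satisfies*
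$$\Pr\Big(|\hat\varepsilon-\varepsilon^*|\ge c\min\big\{1,\ \sqrt{T_p/k}+R^2/d\big\}\Big)\ge\frac14.$$
*The mechanism can be taken to have diagonal $\Sigma$, fixed $X$, and nonnegative weights with finitely many values.*

**Corollary 4.2.** *Fix $\delta$ and $K\ge K_0$, and let $T\le d$.*

*(a) If $k=o(d)$, a uniformly consistent estimator over $\mathcal G(K,R)$ exists if and only if $T=o(k)$ and $R=o(\sqrt d)$.*

*(b) Suppose these conditions hold, $k\le d^{1-\kappa}$ for a fixed $\kappa>0$, and either $T=O(1)$ or $k\le T^{O(1)}$. Then the minimax rate in probability is $\sqrt{T/k}+R^2/d$.*

One might hope to remove the moment condition. The next proposition rules this out. Its mechanisms have $K=e^{100s}$, so a number of canaries polynomial in $K$ is necessary in general.

**Proposition 4.3.** *Fix $\delta$. Let $s=s(T)\to\infty$ be integers with $s=o(\sqrt T)$, and let $k\le e^{s/30}$. Consider the mechanisms with $\Sigma=I$ and $X=0$ in which each client participates, with weight one, in exactly $s$ rounds. For large $T$, every estimator errs by at least $s/100$ with probability at least $1/4$ on one of them.*

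## 5 Conclusion

A single run with random canaries suffices to estimate the privacy parameter of an adaptive Gaussian mechanism whose participation distribution and noise correlation are unknown. We have identified when uniformly consistent estimation is possible for $k=o(d)$, and the optimal rate in the regimes of Corollary 4.2.

Several questions remain. Our bounds do not match when $T$ diverges more slowly than every power of $k$, or when $k=d^{1-o(1)}$. We do not know whether the rate can be attained in polynomial time. The guarantee also relies on model (1) and on seeing every aggregate, so it does not settle the case where only the final model is released.

## A From the privacy profile to $\varepsilon$

The profile can be written as
$$\Delta_\nu(t)=\max\{\mathbb E_Q(L_\nu-t)_+,\ \mathbb E_Q(1-tL_\nu)_+\}.\tag{2}$$
It is convex, nonincreasing and $1$-Lipschitz in $t$, and it is unchanged by orthogonal transformations of $\nu$. Changing $P_\nu$ by $x$ in total variation changes the profile at $t$ by at most $tx$.

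**Lemma A.1.** *Suppose $\mathbb E_\pi e^{\|b\|^2}\le K$. Put $t_1=2K/\delta$ and $c_*=\delta^2/(4K)$, and let $0\le x\le c_*$. Suppose that $\hat\Delta\le\Delta_\pi+x$ on $[1,t_1]$, and that $\hat\Delta(t)\ge\Delta_\pi(t)-x$ at every $t\in[1,t_1]$ with $\Delta_\pi(t)>\delta$. Then*
$$\big|\log\inf\{t\ge1:\hat\Delta(t)\le\delta\}-\varepsilon^*\big|\le x/c_*.$$

*Proof.* We have $\mathbb E_Qe_b^2=\mathbb E_Qe_b^{-1}=e^{\|b\|^2}$. By Jensen's inequality, $\mathbb E_QL_\pi^2\le K$ and $\mathbb E_QL_\pi^{-1}\le K$. Since $(L-t)_+\le L^2/t$ and $(1-tL)_+\le1/(tL)$, we get $\Delta_\pi(t)\le K/t$. Hence $t^*:=e^{\varepsilon^*}\le t_1-1$ and $\Delta_\pi(t_1)\le\delta/2$.

Convexity gives $\Delta_\pi(t)\le\delta-c_*(t-t^*)$ on $[t^*,t_1]$. If $t^*>1$, then $\Delta_\pi(t^*)=\delta$, and convexity also gives $\Delta_\pi(t)\ge\delta+c_*(t^*-t)$ on $[1,t^*]$. Therefore $\hat\Delta(t^*+x/c_*)\le\delta$, while $\hat\Delta(t)>\delta$ for $1\le t<t^*-x/c_*$. The claim follows because the logarithm is $1$-Lipschitz on $[1,\infty)$. ∎

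## B Proofs of results from the main text

**Preliminaries.** For functions, $\|\cdot\|_p$ is the $L^p(Q)$ norm. Since $\mathbb E_Qe_ae_{a'}=e^{\langle a,a'\rangle}$, every signed measure $\lambda$ with $\int e^{\|a\|^2}d|\lambda|<\infty$ satisfies
$$\Big\|\int e_a\,d\lambda\Big\|_2^2=\sum_{j\ge0}\frac{\|M_j(\lambda)\|_F^2}{j!}.\tag{3}$$
The Ornstein–Uhlenbeck operator $U_\rho f(y)=\mathbb E_{\xi\sim Q}f(\rho y+\sqrt{1-\rho^2}\,\xi)$ is self-adjoint on $L^2(Q)$, and $U_\rho e_a=e_{\rho a}$. We use the following classical results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- $\|U_{1/\sqrt3}f\|_4\le\|f\|_2$ (Nelson, 1973).
- If $f\ge0$, $q<p<1$ and $0\le\rho\le\sqrt{(1-p)/(1-q)}$, then $\|U_\rho f\|_q\ge\|f\|_p$ (Borell, 1982). Taking $p=1/3$ and $q=-1/3$ gives
$$\mathbb E_Q(U_{1/\sqrt2}\mathbf 1_E)^{-1/3}\le1/Q(E).\tag{4}$$
- For a symmetric $j$-tensor $D$, the supremum $\|D\|_{\rm op}$ of $|\langle D,\theta_1\otimes\dots\otimes\theta_j\rangle|$ over unit vectors is attained with all $\theta_i$ equal (Banach, 1938). Replacing $\theta$ by a nearest point of $\Theta_j$ changes $\langle D,\theta^{\otimes j}\rangle$ by at most $\|D\|_{\rm op}/2$. Hence
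$$\|D\|_{\rm op}\le2\max_{\theta\in\Theta_j}|\langle D,\theta^{\otimes j}\rangle|.\tag{5}$$
- A $d\times m$ standard Gaussian matrix $G$ with $m\le d$ satisfies $\mathbb E\|G^\top G/d-I\|\le C\sqrt{m/d}$ and $\Pr(\|G\|>\sqrt d+\sqrt m+x)\le2e^{-cx^2}$, with absolute constants (Vershynin, 2018).

### Proof of Proposition 3.1

Let $W=(Y-X)\Sigma^{-1/2}$. By induction over the columns, $X$, $Y$ and $V$ are functions of $(W,\omega)$, and these functions are the same in both experiments. Let $\Gamma$ have columns $\gamma_i$, and let $B$ have rows $b_i^\top$.

(a) Given $(\Gamma,B,\omega)$, the matrix $W$ is Gaussian with identity covariance. Its mean is $\sum_ic_ib_i^\top$ in one experiment and $\Gamma B/\sqrt d$ in the other. The vectors $c_i-\gamma_i/\sqrt d$ are independent and centered, so the KL divergence between the experiments is
$$\frac k2\,\mathbb E\|b\|^2\ \mathbb E\Big(1-\frac{\|\gamma_1\|}{\sqrt d}\Big)^2\le\frac k2\,\mathbb E\|b\|^2\ \mathbb E\Big(1-\frac{\|\gamma_1\|^2}d\Big)^2=\frac{k\,\mathbb E\|b\|^2}d.$$
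Pinsker's inequality gives the claim.

(b) Here $W=\Gamma B/\sqrt d+Z$. Take $\mathcal F=\sigma(B,W,\omega)$. By Gaussian conditioning, given $\mathcal F$ the rows of $\Gamma$ are independent Gaussian vectors with covariance $\Lambda=(I_k+BB^\top/d)^{-1}$, and
$$\mathbb E[\gamma_i\mid\mathcal F]=W(I+S)^{-1}b_i/\sqrt d.$$
The matrix $V$ is $\mathcal F$-measurable and has orthonormal columns. So the $T$ rows of $V^\top\Gamma$ are conditionally independent Gaussians with covariance $\Lambda$, and its $i$th column has mean $Ab_i$, where
$$A=V^\top W(I+S)^{-1}/\sqrt d.$$
As $\Lambda^{-1}\succeq I$, the density of $V^\top\Gamma$ is at most $\det(\Lambda)^{-T/2}$ times the Gaussian density with the same mean and identity covariance. This factor equals $\det(I+S)^{T/2}\le e^{T\operatorname{tr}S/2}$.

Next, $\tilde W=W(I+S)^{-1/2}$ is a standard Gaussian matrix. With $A_0=V^\top\tilde W/\sqrt d$ we have $A(I+S)A^\top=A_0A_0^\top$. This matrix has the same eigenvalues as
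$$A_0^\top A_0=\tilde W^\top\tilde W/d-\tilde W^\top(I-VV^\top)\tilde W/d.$$
Since $(I-VV^\top)Y=0$,
$$(I-VV^\top)\tilde W=-(I-VV^\top)X\Sigma^{-1/2}(I+S)^{-1/2},$$
and the right side has norm at most $R$. Thus $\|A_0A_0^\top-I\|\le\|\tilde W^\top\tilde W/d-I\|+R^2/d$. Taking expectations finishes the proof. ∎

### Proof of Proposition 3.2

Write $L=L_\nu$, $D=L_{\nu'}-L$ and $U=U_{1/\sqrt2}$. For $\tau\in[0,1]$ put $L^\tau=L+\tau D$. Each $L^\tau$ is a positive combination of exponentials, hence positive and convex.

By (3), $\|D\|_2\le\zeta$. Also $D=U\tilde D$, where
$$\tilde D=U_{1/\sqrt3}\int e_{\sqrt6a}\,d(\nu'-\nu)(a).$$
Nelson's inequality and (3) give $\|\tilde D\|_4\le\zeta$.

Fix $\tau$ and let $x_0=s-\beta/2$. From
$$3\beta/4\le\mathbb E_Q(s-L^\tau)_+\le\beta/2+s\,Q(L^\tau\le x_0)$$
we get $Q(L^\tau\le x_0)\ge\beta/(4s)$.

Define $F_y(x)=(U\mathbf 1\{L^\tau\le x\})(y)$. The epigraph of $L^\tau$ is convex, so $F_y$ is log-concave by Prékopa's theorem. It is also nondecreasing, at most one, and positive at $x_0$. For $0<h\le\beta/4$ it follows that
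$$F_y(s+h)-F_y(s-h)\le\log\frac{F_y(s+h)}{F_y(s-h)}\le\frac{2h}{s-h-x_0}\log\frac{F_y(s-h)}{F_y(x_0)}\le\frac{8h}\beta\log\frac1{F_y(x_0)}.$$
By (4) and the inequality $\log(1/F)\le6F^{-1/6}$, the last logarithm has $L^2(Q)$ norm at most $12\sqrt{s/\beta}$ as a function of $y$. Now use $D^2\le U(\tilde D^2)$, self-adjointness and Cauchy–Schwarz:
$$\mathbb E_Q\big[D^2\mathbf 1\{|L^\tau-s|<h\}\big]\le\mathbb E_{y\sim Q}\big[\tilde D(y)^2\big(F_y(s+h)-F_y(s-h)\big)\big]\le96h\sqrt s\,\beta^{-3/2}\zeta^2.\tag{6}$$

Consider a point at which the two indicators in the proposition differ. There $D\ne0$, $|L-s|\le|D|$, and $L^\tau=s$ for some $\tau\in[0,1]$. For $h<|D|/2$, the set $\{\tau\in[0,1]:|L^\tau-s|<h\}$ has length at least $h/|D|$. Consequently, at such a point,
$$|L-s|\le\liminf_{h\downarrow0}\frac1h\int_0^1D^2\,\mathbf 1\{|L^\tau-s|<h\}\,d\tau.$$
Fatou's lemma and (6) complete the proof. ∎

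### Proof of Theorem 3.3

In this proof, $\lesssim$ hides factors that, for fixed $r$, are polynomial in $K/(\alpha\delta)$. We have $\eta\le1/C$ and $k/d\le C^{-1/r}$. By choosing $C$ large, still polynomially, we may assume that $\eta$ and $k/d$ are small compared with each such factor. In particular $4T\le k\le d$ and $\eta_0\lesssim\eta$.

**Reduction to independent scores.** By Proposition 3.1(a), we may work in the linearized experiment at a cost of $\alpha/4$ in probability. Let $\pi_1$ and $\pi_2$ be the empirical laws of $(b_i)_{i\le n}$ and $(b_i)_{i>n}$. Independence gives $\mathbb E\|L_{\pi_m}-L_\pi\|_2^2\le K/n$ for $m=1,2$.

By Markov's inequality and Proposition 3.1(b), there is an event in $\mathcal F$ of probability at least $1-\alpha/2$ on which, for $m=1,2$,
$$\int e^{100\|b\|^2}d\pi_m\lesssim1,\qquad\|L_{\pi_m}-L_\pi\|_2\lesssim\eta,\qquad\|A(I+S)A^\top-I\|\lesssim\eta.\tag{7}$$
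Condition on $\mathcal F$ and on this event. Then $\operatorname{tr}S\lesssim k/d$, so $\operatorname{tr}S\le1$. Also $\|A\|^2\le10/9$. By (3) and (7), $\|M_2(\pi_1-\pi_2)\|\lesssim\eta$, and hence
$$\big\|S-\tfrac kdM_2(\pi_1)\big\|\lesssim\eta.\tag{8}$$

Set $y=\frac12+\log(4(r+2)/\alpha)$, so that $e^{T/2}(r+2)e^{-yT}\le\alpha/4$. By the density bound of Proposition 3.1(b), it suffices to prove the error bound for *independent* $g_i\sim\mathcal N(Ab_i,I)$, with failure probability at most $(r+2)e^{-yT}$. We assume this law from now on.

**The moment fit.** Put $K_1=\int e^{90\|a\|^2}d(A\pi_1)$. Then $K_1\lesssim1$ by (7) and $\|A\|^2\le10/9$.

For $z\sim\mathcal N(0,1)$, the expansion $\mathrm{He}_j(u+z)=\sum_l\binom jlu^l\mathrm{He}_{j-l}(z)$ gives
$$\mathbb E\,\mathrm{He}_j(u+z)=u^j,\qquad\mathbb E\,\mathrm{He}_j(u+z)^2=j!\sum_{l=0}^j\binom jl\frac{u^{2l}}{l!}\le2^jj!\,e^{u^2}.$$
So the unclipped values in Step 1 have average second moment at most $K_1$. Clipping therefore changes their average mean by at most $\eta_0K_1$.

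Apply $e^v\le1+v+v^2$, valid for $|v|\le1$, to $\pm\eta_0$ times each clipped value. Chernoff's bound and $n\eta_0^2=T$ yield
$$\Pr\big(|\hat m_j(\theta)-\mathbb E\hat m_j(\theta)|>\eta_0(K_1+x)\big)\le2e^{-Tx}.$$
Take $x=(3+y)j$ and sum over $j\ge1$ and $\theta\in\Theta_j$. Except with probability $2e^{-yT}$, we have $\mathrm{Fit}(A\pi_1)\le3K_1+3+y\lesssim1$, and therefore $\mathrm{Fit}(\hat\nu)\lesssim1$.

Let $D_j=M_j(\hat\nu-A\pi_1)$. By (5),
$$\|D_j\|_{\rm op}\lesssim j\eta\sqrt{2^jj!}\qquad\text{uniformly in }j.\tag{9}$$
We have $\|a\|^j\le\sqrt{j!/90^j}\,e^{45\|a\|^2}$, and the penalty term of $\mathrm{Fit}$ controls the exponential. Hence
$$\|D_j\|_F^2=\int\langle D_j,a^{\otimes j}\rangle\,d(\hat\nu-A\pi_1)\le\|D_j\|_{\rm op}\int\|a\|^jd(\hat\nu+A\pi_1)\lesssim j\eta\,j!\,45^{-j/2}.\tag{10}$$

**Undoing the shrinkage.** The penalty also gives $\|M_2(\hat\nu)\|\lesssim1$. So Step 3 uses its first case, and
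$$\|I-J\|\lesssim k/d,\qquad\|J^{-1}\|^2\le10/9.$$
By (8) and by (9) with $j=2$, we have $\|\frac kdM_2(\hat\nu)-ASA^\top\|\lesssim\eta$. With (7), this gives $\|J^2-AA^\top\|\lesssim\eta$.

Thus $A'=J^{-1}A$ satisfies $\|A'A'^\top-I\|\lesssim\eta$. By polar decomposition, $\|A'-O\|\lesssim\eta$ for some orthogonal $O$. Since $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\le\|a-a'\|$, the bounds (7) imply
$$\mathrm{TV}(P_{A'\pi_m},P_{O\pi})\lesssim\eta\qquad(m=1,2).\tag{11}$$
Put $\nu=A'\pi_1$ and $\nu'=J^{-1}\hat\nu$. Then $M_j(\nu'-\nu)=(J^{-1})^{\otimes j}D_j$. By (10) and $(20/3)^2<45$, the quantity in Proposition 3.2 satisfies
$$\zeta^2\lesssim\eta\sum_{j\ge1}j\,(20/3)^j\,45^{-j/2}\lesssim\eta.\tag{12}$$

**Measuring the power of the test.** Condition also on $g_1,\dots,g_n$. For $i>n$ we have $g_i^l\sim\mathcal N(J^lA'b_i,I)$. For every $a$, identity (3) gives
$$\Big\|\sum_{l=0}^r(-1)^l\binom rle_{J^la}\Big\|_2^2=\sum_{j\ge1}\frac{\|(I-J^{\otimes j})^ra^{\otimes j}\|_F^2}{j!}\le(2r)!\,\|I-J\|^{2r}e^{3\|a\|^2}.$$
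Here we used $\|I-J^{\otimes j}\|\le j\|I-J\|$ and $j^{2r}\le(2r)!\,3^j$. Take square roots and average over $a=A'b_i$, $i>n$. By (7),
$$\sup_E|\mathbb E\hat P(E)-P_{A'\pi_2}(E)|\lesssim(k/d)^r.$$

For fixed $l$, the real variables $\hat L(g_i^l)$, $i>n$, are independent. Consider the largest deviation of their empirical distribution function from its mean. Symmetrization and Doob's $L^2$ inequality for partial sums of signs bound its expectation by $4/\sqrt{k-n}$. By the bounded differences inequality, it exceeds this by $\sqrt{yT/(k-n)}$ with probability at most $e^{-yT}$.

Sum over $l\le r$ and use (11). Except with probability $re^{-yT}$,
$$\sup_s|\hat P(\hat L>s)-P_\nu(\hat L>s)|\lesssim\eta.\tag{13}$$

**From the test to $\varepsilon$.** Let $t_1=2K/\delta$, and define $\tilde\Delta$ like $\hat\Delta$ with $P_\nu$ in place of $\hat P$. On $[1,t_1]$, (13), (11) and the definition of the profile give, respectively,
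$$|\hat\Delta-\tilde\Delta|\lesssim\eta,\qquad|\Delta_\nu-\Delta_\pi|\lesssim\eta,\qquad\tilde\Delta\le\Delta_\nu.$$

Suppose now that $t\le t_1$ and $\Delta_\pi(t)>\delta$, so that $\Delta_\nu(t)\ge\delta/2$. If the first term of (2) attains the maximum, take $s=t$. Then
$$\mathbb E_Q(s-L_\nu)_+=t-1+\mathbb E_Q(L_\nu-t)_+\ge\delta/2.$$
Otherwise take $s=1/t$, and then $\mathbb E_Q(s-L_\nu)_+\ge\delta/(2t)$.

In either case, $\Delta_\nu(t)-\tilde\Delta(t)$ is at most the loss from thresholding $\hat L$ instead of $L_\nu$ at $s$. This loss is at most $t$ times the expectation in Proposition 3.2. That proposition, with $\beta=\delta/(2t_1)$, and (12) give $\Delta_\nu(t)-\tilde\Delta(t)\lesssim\eta$.

Both hypotheses of Lemma A.1 therefore hold with $x\lesssim\eta$, and $|\hat\varepsilon-\varepsilon^*|\lesssim\eta$. The total failure probability is at most $\alpha/4+\alpha/2+\alpha/4$. ∎

### Proof of Corollary 3.4

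Let $\eta=k^{-1/2}+(k+\|X\|^2)/d\to0$. In the linearized experiment, $S=k/(\sigma^2d)$ and $A^2=1+O_P(\eta)$. The sign of $A$ is that of $\|W\|^2+\langle X/\sigma,W\rangle$. This is positive with probability tending to one, because $\|W\|/\sqrt d\to1$ in probability. So $A=1+O_P(\eta)$.

The density factor in Proposition 3.1(b) is bounded, and the distance in part (a) tends to zero. Hence, in the true experiment, the $g_i$ have sample mean $1/\sigma+O_P(\eta)$, sample standard deviation $1+O_P(\eta)$, and sample fourth moment $O_P(1)$.

The cosines multiplied by $\sqrt d$ equal $g_i\sqrt d/\|\gamma_i\|$. Since $\mathbb E(\sqrt d/\|\gamma_i\|-1)^4=O(d^{-2})$, Cauchy–Schwarz shows that their root mean square distance from the $g_i$ is $O_P(d^{-1/2})$. The sample mean and standard deviation change by no more than this distance.

The rescaled Gaussian fit is thus within $O_P(\eta)$ of $\mathcal N(1/\sigma,1)$ in total variation. The estimator compares it with $\mathcal N(0,1)$, so Lemma A.1 applies. ∎

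### Proof of Theorem 4.1

We use the usual reduction to testing. Suppose two priors on mechanisms give laws of the observations within total variation $1/4$. Suppose also that, with probability at least $7/8$, the mechanism is admissible and has $\varepsilon^*\le x-h$ under one prior, and is admissible and has $\varepsilon^*\ge x+h$ under the other. The test $\hat\varepsilon\ge x$ errs with probability at least $3/8$ under one of the priors. Hence some admissible mechanism has $\Pr(|\hat\varepsilon-\varepsilon^*|\ge h)\ge1/4$.

Fix $\mu\ge1$ with $\mathrm{TV}(\mathcal N(\mu/\sqrt2,1),\mathcal N(0,1))>\delta$, and set $K_0=e^{100(\mu+1)^2}$. With $\Phi$ the standard normal distribution function, the profile of $\mathcal N(a,1)$ against $\mathcal N(0,1)$ is
$$\Phi\Big(\frac a2-\frac{\log t}a\Big)-t\,\Phi\Big(-\frac a2-\frac{\log t}a\Big).$$
It has positive derivative in $a$ and negative derivative in $t$. So its $\varepsilon$ has derivative in $a$ bounded away from zero on $[\mu/\sqrt2,\mu+1]$. It suffices to prove each term of the lower bound separately.

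**The term $k^{-1/2}$.** Take $X=0$ and $\Sigma=I$. Let clients participate only in the first round, with weight either $\mu$ or $\mu+1/(2\sqrt k)$. The KL divergence is $\mathbb E\|\sum_ic_i\|^2/(8k)=1/8$, so the total variation distance is at most $1/4$. The values of $\varepsilon^*$ differ by $\Omega(k^{-1/2})$.

**The term $R^2/d$.** Use weight $\mu$ in the first round only, and put $\tau^2=\min\{1,R^2/(8d)\}$. Under one prior, $X=0$ and $\Sigma=\operatorname{diag}(1+\tau^2,1,\dots,1)$. Under the other, $\Sigma=I$, the first column of $X$ is drawn from $\mathcal N(0,\tau^2I_d)$, and the other columns vanish. Then $\|X\|\le R$ with probability at least $7/8$. The observations have identical laws, and the values of $\varepsilon^*$ differ by $\Omega(\tau^2)$.

**The term $\sqrt{T/k}$.** Assume $k\le T^p$. We may also assume that $T$ exceeds a large constant, since otherwise the first bound suffices. Let
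$$q=\lceil p\rceil+2,\qquad m=\lfloor T/2\rfloor,\qquad N=\big\lceil C_1(1+\sqrt{k/T})\big\rceil.$$
We choose first $C_1$, and then the lower bound on $T$, large in terms of $\delta$ and $p$. The other constants below depend only on $\delta$ and $p$. Note that $Nm^{(1-q)/2}\to0$ as $T\to\infty$. We will prove a lower bound of order $1/N$, which is the order of $\min\{1,\sqrt{T/k}\}$.

*The priors.* Let $\lambda_0$ be the law of the real part of a uniformly random $4q$th root of unity, and define $\lambda_1$ likewise with $2q$th roots. Their $j$th moments $m_{0j}$ and $m_{1j}$ are the probabilities that a $j$-step simple random walk ends at a multiple of $4q$ and of $2q$, respectively. So the odd moments vanish and $0\le m_{0j}\le m_{1j}\le1$. The two moments agree for $j<2q$ and differ at $j=2q$.

In the first $2m$ coordinates, let $u=(\mathbf 1,\mathbf 1)/\sqrt{2m}$. Let $v$ denote a random vector $(\epsilon,-\epsilon)/\sqrt{2m}$, with $\epsilon$ uniform on $\{\pm1\}^m$. Then $u$ and $v$ are orthonormal.

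Under prior $\ell\in\{0,1\}$, take $X=0$ and $\Sigma=I$, and draw independent copies $v_1,\dots,v_N$ of $v$. Define $\pi$ as follows. With probability $1/2$, $b=\mu u$. Otherwise $b=\mu u+\xi v_a$, with $a$ uniform on $\{1,\dots,N\}$ and $\xi\sim\lambda_\ell$. These weights are nonnegative and have norm at most $\mu+1$.

For a vector $z$, put $f_z^\ell=\int e_{\xi z}\,d\lambda_\ell(\xi)-1$. Then $\mathbb E_Qf_z^\ell=0$ and
$$\mathbb E_Qf_z^\ell f_{z'}^{\ell'}=\phi_{\ell\ell'}(\langle z,z'\rangle),\qquad\phi_{\ell\ell'}(x)=\sum_{j\ge2}m_{\ell j}m_{\ell'j}\frac{x^j}{j!}.$$
For $|x|\le9$ we have $0\le\phi_{\ell\ell'}(x)\le Cx^2$, and any two of these functions differ by at most $Cx^{2q}$. Also $\phi_{11}(1)>\phi_{00}(1)$.

The inner product $\rho$ of two independent copies of $v$ is an average of $m$ independent signs. Hoeffding's inequality gives, for each fixed $j$,
$$\mathbb E\big[\rho^{2j}e^{m\rho^2/4}\big]=O(m^{-j}).\tag{14}$$

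*The priors are hard to distinguish.* The matrix $\mathbf C$ with columns $c_i$ has norm at most $\|\Gamma\|/\min_i\|\gamma_i\|$. Since $k\le d$, Gaussian concentration gives $\|\Gamma\|\le\frac94\sqrt d$ and $\min_i\|\gamma_i\|\ge\frac34\sqrt d$ with probability tending to one as $d\ge T\to\infty$. On this event $\|\mathbf C\|\le3$.

Suppose we are given a matrix $G$ whose rows are, conditionally on the $b_i$, independent $\mathcal N(3b_i,I)$ vectors. When $\|\mathbf C\|\le3$, we can simulate $Y$ as
$$\mathbf CG/3+(I-\mathbf C\mathbf C^\top/9)^{1/2}Z',$$
with a fresh standard Gaussian matrix $Z'$. So it suffices to show that the two laws of $G$ have total variation distance $o(1)$.

Subtract $3\mu u$ from each row, and replace $\lambda_0$ by $\lambda_1$ for one index $a$ at a time. Samples from the other $N-1$ directions can be simulated: replace each row by such a sample with probability $(N-1)/(2N)$. Each step therefore costs at most $\frac12\|F_0-F_1\|_{L^2(Q^k)}$ in total variation, where
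$$F_\ell(x_1,\dots,x_k)=\mathbb E_v\prod_{i=1}^k\Big(1+\frac{f_{3v}^\ell(x_i)}{N+1}\Big).$$
The inner products of these densities are
$$\langle F_\ell,F_{\ell'}\rangle=\mathbb E\Big(1+\frac{\phi_{\ell\ell'}(9\rho)}{(N+1)^2}\Big)^k.$$
We have $k/N^2\le3m/C_1^2$. For large $C_1$, the mean value theorem and (14) give
$$\|F_0-F_1\|_{L^2(Q^k)}^2\le\frac{Ck}{N^2}\,\mathbb E\big[\rho^{2q}e^{Ck\rho^2/N^2}\big]=O(m^{1-q}).$$
The $N$ steps together cost $O(Nm^{(1-q)/2})=o(1)$.

*The values of $\varepsilon^*$ are separated.* We have $L_\pi=e_{\mu u}H$, where $H=1+\frac1{2N}\sum_af_{v_a}^\ell\ge\frac12$. The two factors are independent under $Q$. Hence $\Delta_\pi(t)=\max_\pm\mathbb E_Q\Psi_t^\pm(H)$, where
$$\Psi_t^+(z)=\mathbb E_Q(ze_{\mu u}-t)_+,\qquad\Psi_t^-(z)=\mathbb E_Q(1-tze_{\mu u})_+.$$
Their derivatives in $z$ are
$$\Phi\Big(\frac{\log(z/t)}\mu+\frac\mu2\Big)\qquad\text{and}\qquad-t\,\Phi\Big(-\frac{\log(tz)}\mu-\frac\mu2\Big).$$

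Choose $1<t_-<t_+$ so that the Gaussian profile $\max_\pm\Psi_t^\pm(1)$ is above $\delta$ at $t_-$ and below $\delta$ at $t_+$. Let $\Psi$ be any of the functions $\Psi_t^\pm$ with $t\in[t_-,t_+]$. Uniformly in this choice, the first three derivatives of $\Psi$ are bounded on $[\frac12,\infty)$, and $\Psi''(1)$ is bounded below by a positive constant.

Put $\bar f^\ell=\mathbb E_vf_v^\ell$, $\bar H^\ell=1+\bar f^\ell/2$ and $D=H-\bar H^\ell$. By (14),
$$\|\bar f^\ell\|_2^2=\mathbb E\phi_{\ell\ell}(\rho)=O(1/m),\qquad\|\bar f^0-\bar f^1\|_2^2=\mathbb E(\phi_{00}-2\phi_{01}+\phi_{11})(\rho)=O(m^{-q}).$$
Expand $\mathbb E_Q\Psi(H)$ around $\bar H^\ell$. There are three terms to consider.

1. *The linear term vanishes.* Swaps of coordinates $j$ and $m+j$ preserve $Q$ and $\bar H^\ell$, and they generate a group acting transitively on the values of $v$. So $\mathbb E_Q[\Psi'(\bar H^\ell)f_v^\ell]$ does not depend on $v$, and $\mathbb E_Q[\Psi'(\bar H^\ell)D]=0$.

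2. *The quadratic term concentrates.* By the same symmetry,
$$4N\|D\|_2^2=\frac1N\sum_{a,a'}\big(\phi_{\ell\ell}(\langle v_a,v_{a'}\rangle)-\mathbb E\phi_{\ell\ell}(\rho)\big).$$
The diagonal contributes $\phi_{\ell\ell}(1)+O(1/m)$. The terms with $a<a'$ are centered and uncorrelated, with variance $O(m^{-2})$. So the off-diagonal part is $O(1/m)$ in root mean square over the prior.

3. *The remainder is small.* Replacing $\Psi''(\bar H^\ell)$ by $\Psi''(1)$ and dropping the Taylor remainder costs $O(\mathbb E_Q[|\bar f^\ell|D^2+|D|^3])$. At each point, $D$ is an average of $N$ independent centered terms. Since $\|f_v^\ell\|_4=O(1)$, the prior mean of $\|D\|_4^4$ is $O(N^{-2})$. By Hölder's inequality, the cost has prior mean $O(m^{-1/2}N^{-1}+N^{-3/2})$.

Replacing $\bar H^\ell$ by $\bar H^0$ in the constant term costs a further $O(m^{-q/2})$. Altogether,
$$\mathbb E_Q\Psi(H)=\mathbb E_Q\Psi(\bar H^0)+\frac{\Psi''(1)\phi_{\ell\ell}(1)+\mathrm{err}}{8N},\qquad\mathbb E|\mathrm{err}|=O\big(m^{-1/2}+N^{-1/2}+Nm^{-q/2}\big).\tag{15}$$

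Consider the deterministic continuous function
$$t\mapsto\max_\pm\Big\{\mathbb E_Q\Psi_t^\pm(\bar H^0)+(\Psi_t^\pm)''(1)\,\frac{\phi_{00}(1)+\phi_{11}(1)}{16N}\Big\}.$$
It is within $O(m^{-1/2}+1/N)$ of the Gaussian profile on $[t_-,t_+]$, so it equals $\delta$ at some $t_0$ in that interval.

Apply (15) and Markov's inequality at $t_0$, for both signs. For $C_1$ and $T$ large, with probability at least $7/8$ we get $\Delta_\pi(t_0)\le\delta-c'/N$ under prior $0$, and $\Delta_\pi(t_0)\ge\delta+c'/N$ under prior $1$. Here $c'>0$ is a constant, which we may take below $t_--1$.

Since $\Delta_\pi$ is nonincreasing and $1$-Lipschitz, $e^{\varepsilon^*}\le t_0-c'/N$ in the first case and $e^{\varepsilon^*}\ge t_0+c'/N$ in the second. As $t_0\le t_+$, the values of $\varepsilon^*$ are separated by $\Omega(1/N)$. ∎

### Proof of Corollary 4.2

Sufficiency in (a) is Theorem 3.3 with $r=1$. For necessity, apply Theorem 4.1 with $p=2$. If $R^2/d\not\to0$, the lower bound does not tend to zero. If $T/k\not\to0$, then $k\le C'T$ along a subsequence. There, either $k\le T^2$ or $k\le C'^2$, and again the lower bound does not tend to zero.

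For (b), take $r\ge1/(2\kappa)$. Then $(k/d)^r\le d^{-1/2}\le\sqrt{T/k}$, and the bounds of the two theorems agree up to constants. ∎

### Proof of Proposition 4.3

In the first mechanism, each client participates in a uniformly random $s$-subset of the rounds. The intersection size $I$ of two independent such subsets satisfies $\mathbb E\binom Ij\le(s^2/T)^j/j!$. Hence
$$\|L_\pi-1\|_2^2=\mathbb Ee^I-1\le e^{(e-1)s^2/T}-1\to0,$$
and $\varepsilon^*=0$ for large $T$.

For the second, draw $N=\lceil e^{s/10}\rceil$ such subsets independently, and let each client choose one of them uniformly. Let $E\subset\mathbb R^T$ be the event that the coordinate sum over some listed subset exceeds $s/2$. Then $Q(E)\le Ne^{-s/8}$ and $P_\pi(E)\ge1-e^{-s/8}$. So $\varepsilon^*\ge s/40-O(1)$ for every list.

Unless two canaries choose the same index in the list, their subsets are independent and uniform. The two laws of the observations are therefore within total variation $k^2/N\to0$. The reduction to testing in the proof of Theorem 4.1 gives the claim. ∎

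**Note on the sizes of $K$ and $R$ in Theorem 3.3.** Every mechanism with bounded weights has finite $K$. For independent noise, $\Sigma=\sigma^2I$, and weights in $\{0,1\}$, the following values are valid:

- $K=e^{100s/\sigma^2}$, if each client participates at most $s$ times;
- $K=\exp(qT(e^{100/\sigma^2}-1))$, for Poisson sampling at rate $q$;
- $R=m\sqrt T/\sigma$, if each round has at most $m$ real clients with updates of norm at most one.

The exponent $100$ has not been optimized. The resulting constants identify the rate, but they are too large to give numerical error bars at practical noise levels.
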